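# Shift-Invariant Functions: When Does Deep Collapse to Shallow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shift invariance is a standard justification for deep convolutional networks. We prove that exact shift invariance nearly eliminates the role of depth in networks with subsampling, a fixed number of channels and analytic nodes. On large images, such a network agrees near almost every input with a function of boundedly many sums of local features. For a tree with $k$ channels, the sums are at most $k$ real Fourier coefficients of pixelwise nonlinearities. On sequences, the sum is replaced by an ordered product in a Lie group of bounded dimension. Three channels already suffice to make a noncommutative product necessary.

## 1 Introduction

Mhaskar, Liao and Poggio (2016) address two questions: which functions suit a deep network, and why one should expect to meet them. Their answer to the first is the class of compositional functions on a binary tree. Their answer to the second is that computations on natural signals should be scalable and shift-invariant. In their definition, shift invariance means that the blocks within a layer are identical. This is a property of the wiring, and the output may still change when the input moves by one pixel.

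We ask which compositional functions really are shift-invariant. Such a function must be compositional on every translate of the tree at once, and this turns out to determine its form. The argument runs as follows.

- Subsampling creates a linear relation among neighboring partial derivatives. Invariance copies it to every position, so the gradient obeys a recurrence with local coefficients (Lemma 1).
- On images, the recurrence can be followed along different paths between two pixels. Consistency forces the function to be *one local layer, a global sum and a readout* (Theorem 1). For trees, the local layer acts on single pixels (Theorem 2).
- On sequences, a path cannot go around a pixel. The sum becomes *a product in a Lie group* (Theorem 3), which cannot in general be replaced by few sums (Proposition 1).

The number of sums, the dimension of the group and the size of the local windows are bounded independently of the depth and of the input size.

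## 2 Previous work

Subsampling is known to spoil shift invariance (Azulay and Weiss, 2019; Zhang, 2019), and there are estimates of the approximate invariance that remains (Wiatowski and Bölcskei, 2018). Chaman and Dokmanić (2021) and Michaeli et al. (2023) restore exact invariance with operations that read an entire feature map. Universality theorems for invariant maps (Yarotsky, 2022) let the width grow without bound. Here the operations are local and the number of channels is fixed.

Marchetti et al. (2024) and Shahverdi et al. (2026) deduce Fourier structure or layerwise equivariance from the symmetry of the whole network. They assume identifiable parameters on which the group acts. We assume neither: a shift by one pixel takes a tree to a different tree.

The closest antecedent is the classical principle that overlapping *scalar* aggregations force additivity (Leontief, 1947; Aczél, 1966; Gorman, 1968). Theorem 2(b) is an instance of it. Our contribution is the case of arbitrarily many channels and overlapping kernels, where additivity fails in one dimension and holds in higher dimensions.

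We borrow three further ideas.

- Untwisting a cocycle by routing paths around a region comes from the rigidity theory of shifts over finite alphabets (Schmidt, 1995; Chung and Jiang, 2017).
- Extracting a group from a generically defined composition law goes back to Weil (1955); see also Elekes and Szabó (2012).
- Measuring the benefit of depth by a rank across interleaved sets of pixels follows Cohen and Shashua (2017). They use separation rank, and we use the Hessian.

## 3 Compositional functions and shifts

Let $N=2^L$ and $\Lambda=(\mathbb Z/N\mathbb Z)^\nu$. An input $x\in\mathbb R^\Lambda$ is a *sequence* if $\nu=1$ and an *image* if $\nu\ge2$. We write $|i-j|$ for the maximum-norm distance on $\Lambda$ and $e_1,\dots,e_\nu$ for the unit vectors. Intervals of pixels are integer intervals, and $B_\rho=[-\rho,\rho]^\nu$.

**Definition 1.** A *network with $k$ channels and kernel size $\kappa\ge2$* has layers $0,\dots,L$, where layer $0$ is the input. For $\ell\ge1$, layer $\ell$ has a node at each $p\in2^\ell\Lambda$. This node applies an everywhere defined real analytic map to the outputs of layer $\ell-1$ at the positions $p+2^{\ell-1}[0,\kappa-1]^\nu$. Its output lies in $\mathbb R^k$, except at the root, whose output is the number $f(x)$. If $\kappa=2$, the network is a *tree*.

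The binary tree of Mhaskar, Liao and Poggio has $\nu=k=1$ and $\kappa=2$. A node may be, for example, a Gaussian, softplus or tanh network with any number of units. The number $k$ counts only the values that leave the node. We do not assume weight sharing.

Put $(\tau^tx)_i=x_{i+t}$ and $\tau^tg=g\circ\tau^t$. We call $f$ *invariant* if $\tau^tf=f$ for all $t\in\Lambda$. Writing $f_i=\partial_if$ and $f_{ij}=\partial_i\partial_jf$, we then have $\tau^tf_i=f_{i+t}$.

The shallow counterpart of Definition 1 is

$$f=\chi\circ\Psi,\qquad \Psi=\sum_{i\in\Lambda}\psi_i,\tag{1}$$

where each $\psi_i$ takes values in $\mathbb R^s$ and depends only on a window of diameter less than $w$. If these maps are $C^2$, then $f_{ij}=\partial_i\Psi\cdot\chi''(\Psi)\,\partial_j\Psi$ whenever $|i-j|\ge w$. Hence (1) implies

$$\operatorname{rank}\,(f_{ij})_{i\in A,\,j\in A'}\le s\qquad\text{whenever }\operatorname{dist}(A,A')\ge w.\tag{2}$$

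We work in the field $\mathcal M$ of quotients of real analytic functions on $\mathbb R^\Lambda$. For $A\subset\Lambda$, let

$$\mathcal M(A)=\{g\in\mathcal M:\partial_jg=0\text{ for all }j\notin A\},\qquad \mathcal M_\rho=\mathcal M(B_\rho).$$

These are subfields closed under differentiation, and $\mathcal M$ is a vector space over each of them. We have $\tau^t\mathcal M(A)=\mathcal M(A+t)$, and $\mathcal M(A)\cap\mathcal M(A')=\mathbb R$ if $A$ and $A'$ are disjoint.

To *freeze* some variables in an identity means to give them their values at a point where all relevant denominators and determinants are nonzero. By the identity theorem, freezing variables outside $A$ does not change an element of $\mathcal M(A)$. The phrase *near almost every point* means in a neighborhood of each point outside the zero set of some nonzero analytic function.

## 4 Main results

Unless stated otherwise, $f$ is a nonconstant invariant function computed by a network as in Definition 1, and

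$$K=k(\kappa-1)^\nu,\qquad r=(2\kappa-1)K,\qquad N\ge16r.$$

Thus $r\ge3K$, and for a tree $K=k$ and $r=3k$. We also put

$$P=[0,K]^\nu,\qquad n=N/2-2r\ge6r,\qquad \mathcal F=\mathcal M_{n+r}.$$

### 4.1 A recurrence for the gradient

The first step finds a few partial derivatives that generate the others by *local* rules. They remain independent over $\mathcal F$, whose elements may depend on a cube nearly as wide as the input.

**Lemma 1.** *There is a set $P_0\subset P$ of size $s$, with $1\le s\le K$, such that the column vector $v=(f_b)_{b\in P_0}$ has the following properties.*

*(a) Its entries are linearly independent over $\mathcal F$.*

*(b) $f_0=c\cdot v$ for some $c\in\mathcal M_r^s$.*

*(c) For $e=\pm e_1,\dots,\pm e_\nu$, there is $T_e\in GL_s(\mathcal M_r)$ with $\tau^ev=T_ev$.*

*Proof.* Choose $\ell$ with $K<2^\ell\le2K$. The node of layer $\ell$ at $p$ has receptive field $p+[0,(\kappa-1)(2^\ell-1)]^\nu$. This meets $P$ only if $p\in-2^\ell[0,\kappa-2]^\nu$, and then it lies in $B_{r-K}$. So the pixels of $P$ affect $f$ only through $K$ functions $u_1,\dots,u_K\in\mathcal M_{r-K}$.

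By the chain rule, $f_i=\sum_\alpha F_\alpha\,\partial_iu_\alpha$ for $i\in P$, where the $F_\alpha\in\mathcal M$ are the same for all $i$. Hence the entries of $f_P=(f_i)_{i\in P}$ span a space of dimension at most $K$ over $\mathcal M_{r-K}$.

In particular, each positive unit vector $e$ gives a nontrivial relation $\sum_{j=0}^Kc_jf_{je}=0$ over $\mathcal M_{r-K}$. No $f_i$ is zero, so the first and last indices $a,b$ of the nonzero coefficients are distinct. If $i\in(P+e)\setminus P$, shift the relation by $i-be$. If $i\in(P-e)\setminus P$, shift it by $i-ae$. In both cases the shift lies in $B_K$, and the result expresses $f_i$ through $f_P$. Thus, for every signed unit vector $e$,

$$\tau^ef_P=C_ef_P\quad\text{with }C_e\text{ a matrix over }\mathcal M_r.\tag{3}$$

Let $\operatorname{Rel}(A)=\{z\in\mathcal M(A)^P:z\cdot f_P=0\}$. For $\rho\ge r$, the dimension of the span of the entries of $f_P$ over $\mathcal M_\rho$ is nonincreasing in $\rho$ and lies in $[1,K]$. Among the $K+1$ radii $n+r,\,n+r+2,\dots,n+r+2K$, all less than $N/2$, two consecutive ones $\rho,\rho+2$ therefore give the same dimension. It follows that all the spaces $\operatorname{Rel}(A)$ with $B_\rho\subset A\subset B_{\rho+2}$ have the same $\mathcal M$-span $Z\subset\mathcal M^P$.

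By (3), the relations of $\tau^ef_P$ over $\mathcal M_{\rho+1}$ have two descriptions:

$$\tau^e\operatorname{Rel}(B_{\rho+1}-e)=\{z\in\mathcal M_{\rho+1}^P:C_e^{\mathsf T}z\in\operatorname{Rel}(B_{\rho+1})\}.$$

Extending scalars to $\mathcal M$ gives

$$\tau^eZ=\{z\in\mathcal M^P:C_e^{\mathsf T}z\in Z\}.\tag{4}$$

Let $S\subset B_\rho$ be the set of pixels on which the reduced echelon basis of $Z$ depends. Since this basis is unique, $Z$ has a basis over $\mathcal M(A)$ exactly when $S\subset A$. The right side of (4) has a basis over $\mathcal M(S\cup B_r)$, so $S+e\subset S\cup B_r$.

If $i\in S$ maximizes $i\cdot e$, then $i+e\notin S$, and so $i+e\in B_r$. Using all signed unit vectors, we conclude that $S\subset B_r$.

Therefore the entries of $f_P$ span spaces of the same dimension over $\mathcal M_r$ and over $\mathcal M_\rho\supset\mathcal F$. Choose among them a basis $v$ over $\mathcal M_r$. Then (a) and (b) hold, and (3) supplies $T_e$. Finally, $v=\tau^{-e}(T_e)T_{-e}v$, so $T_e$ is invertible by (a). $\square$

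### 4.2 Deep and shallow networks on images

**Theorem 1.** *Let $\nu\ge2$. For some $s\le K$, the following hold.*

*(a) There are a homomorphism $R:\Lambda\to O(s)$ and vectors $\phi\in\mathcal M_r^s$ and $\lambda\in\mathcal M^s$ such that the vectors $\phi_i=R(i)\tau^i\phi$ satisfy*

$$f_i=\lambda\cdot\phi_i,\qquad \partial_j\phi_i=\partial_i\phi_j\qquad(i,j\in\Lambda).$$

*(b) Near almost every point, $f=\chi(\sum_i\psi_i)$. Here $\chi$ is an analytic function of $s$ variables, and each $\psi_i$ is analytic and depends only on the pixels in $i+B_r$.*

*(c) At every input, $\operatorname{rank}\,(f_{ij})_{i\in A,\,j\in A'}\le s$ whenever $\operatorname{dist}(A,A')>r$.*

*Proof.* **Step 1: transport depends only on its endpoints.** Take a nearest-neighbor path in $B_n$ from $0$ to $t$. Multiplying shifts of the matrices $T_e$ along it gives $T_t\in GL_s(\mathcal F)$ with $\tau^tv=T_tv$. This matrix depends only on pixels within distance $r$ of the path. By Lemma 1(a), it is the same for all such paths.

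Let $j\in B_{n+r}$ lie outside $B_r\cup(t+B_r)$. The set $B_n\setminus(j+B_r)$ contains $0$ and $t$, and it is connected. Indeed, it is a union of full coordinate slices $\{i\in B_n:i_a=\text{const}\}$. It contains such a slice in every direction because $n>r$, and slices in different directions meet. A path within this set shows that $\partial_jT_t=0$. Hence

$$T_t\text{ has entries in }\mathcal M\big(B_r\cup(t+B_r)\big).\tag{5}$$

**Step 2: a local change of basis makes transport constant.** Take $t=(2r+3)e_1$ and $t'=(2r+3)e_2$. By Lemma 1(a),

$$T_t=\tau^{t'}(T_{t-t'})\,T_{t'},\qquad \tau^e(T_t)\,T_e=\tau^t(T_e)\,T_t.$$

Freeze the pixels of $t'+B_r$ in the first identity. By (5), this gives $T_t=VU$ with $V\in GL_s(\mathcal M(t+B_r))$ and $U\in GL_s(\mathcal M_r)$. The second identity becomes

$$\tau^e(U)\,T_e\,U^{-1}=\tau^e(V)^{-1}\,\tau^t(T_e)\,V.$$

The left side depends only on $B_{r+1}$, and the right side only on $t+B_{r+1}$. These cubes are disjoint, so both sides are constant.

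Put $\lambda=Uv$. Its entries are independent over $\mathcal F$, and we have just shown that shifts preserve their real span. Since $\Lambda$ is finite, this span has a shift-invariant inner product. After multiplying $U$ by a constant matrix, we may take the entries of $\lambda$ orthonormal. Then $\tau^i\lambda=R(i)^{\mathsf T}\lambda$ for a homomorphism $R:\Lambda\to O(s)$.

Lemma 1(b) gives $f_0=\lambda\cdot\phi$ with $\phi\in\mathcal M_r^s$, and shifting gives $f_i=\lambda\cdot\phi_i$.

Let $\Phi$ be the matrix with columns $\phi_b$, $b\in P_0$. Then $v=\Phi^{\mathsf T}Uv$, so $\Phi^{\mathsf T}=U^{-1}$. Since $\phi_{b+t}=R(t)\tau^t\phi_b$, the vectors $\phi_j$ with $j\in P_0+t$ form a basis of $\mathcal M^s$ for every $t\in\Lambda$.

**Step 3: integrability.** Differentiating gives

$$f_{ij}=\partial_j\lambda\cdot\phi_i+\lambda\cdot\partial_j\phi_i.$$

For $|i-j|>r$ the last term vanishes, so symmetry of the Hessian yields

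$$\partial_j\lambda\cdot\phi_i=\partial_i\lambda\cdot\phi_j.\tag{6}$$

For each $t\in\Lambda$, define a matrix $H_t$ by $\partial_j\lambda=H_t\phi_j$ for $j\in P_0+t$. If $|t-t'|>2r$, then (6) gives $H_{t'}=H_t^{\mathsf T}$. Since $N\ge16r$, for any two positions there is a third at distance more than $2r$ from both. Thus all the $H_t$ equal one symmetric matrix $H$, and

$$f_{ij}=\phi_i\cdot H\phi_j+\lambda\cdot\partial_j\phi_i\qquad(i,j\in\Lambda).\tag{7}$$

Using symmetry again, we get $\lambda\cdot(\partial_j\phi_0-\partial_0\phi_j)=0$. The vector in parentheses is zero if $|j|>r$. Otherwise it has entries in $\mathcal M_{2r}\subset\mathcal F$, and it is zero by independence. Shifting proves (a).

By (7), the minors of order $s+1$ in (c) vanish in $\mathcal M$. They are analytic, so they vanish everywhere. This proves (c).

For (b), let $x^0$ be a point where all $\phi_i$ are analytic and $\det\Phi\ne0$. On a small cube around it, put

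$$\psi_i(x)=(x_i-x_i^0)\int_0^1\phi_i\big(x^0+\theta(x-x^0)\big)\,d\theta,\qquad \Psi=\sum_i\psi_i.$$

By (a) and the Poincaré lemma, $\partial_i\Psi=\phi_i$. So $\Psi$ is a submersion at $x^0$ and $df=\lambda\cdot d\Psi$. The implicit function theorem gives $f=\chi\circ\Psi$ near $x^0$. $\square$

Only the first $\lfloor\log_2K\rfloor+1$ layers entered the proof. The theorem remains true if all later layers are replaced by an arbitrary analytic function, such as a fully connected network.

### 4.3 Tree networks

For trees, the windows shrink to single pixels and the features can be chosen once for the whole input space.

**Theorem 2.** *Let $f$ be a nonconstant invariant function computed by a tree with $k$ channels.*

*(a) Suppose $\nu\ge2$ and $N\ge48k$. There are $s\le k$, a homomorphism $R:\Lambda\to O(s)$, and an $\mathbb R^s$-valued function $\psi$ of one variable, analytic off a discrete set, such that near almost every point*

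$$f(x)=\chi\Big(\sum_{i\in\Lambda}R(i)\,\psi(x_i)\Big).\tag{8}$$

*Only the analytic function $\chi$ may depend on the point.*

*(b) The same holds for $\nu=k=1$ and every $N\ge4$, with $R(i)=(\pm1)^i$. In this case $f$ is unchanged, on all of $\mathbb R^N$, by every permutation of the pixels that preserves the parity of their positions.*

*(c) Conversely, let $\psi:\mathbb R\to\mathbb R^k$ and $\chi:\mathbb R^k\to\mathbb R$ be analytic. Let $R:\Lambda\to O(k)$ be a homomorphism with $\chi\circ R(i)=\chi$ for all $i$. Then (8) is invariant and is computed by a tree with $k$ channels and identical blocks within each layer.*

*Proof.* (a) We show that the vector $\phi$ of Theorem 1 depends only on $x_0$. Let

$$E=\{t:\partial_t\phi\ne0\}\subset B_r,\qquad W_{ij}=\lambda\cdot\partial_j\phi_i.$$

We have $W_{i,i+t}=\tau^i(\lambda\cdot\partial_t\phi)$. By independence of the entries of $\lambda$, this is nonzero exactly when $t\in E$. Since $W$ is symmetric, $E=-E$.

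Suppose $E$ has a nonzero element. After relabeling the axes, its lexicographically largest element $t$ has $t_1\ge1$. The cube $A=[0,N/2-1]^\nu$ affects $f$ only through the $k$ outputs of one child of the root, and these outputs depend only on $A$. So $(f_{ij})_{i\in A,\,j\notin A}$ has rank at most $k$. By (7), the corresponding block of $W$ has rank at most $2k$.

Now take the rows $i_a=(N/2-1)e_1+ae_2\in A$ and the columns $i_b+t\notin A$, for $0\le a,b\le2k$. The $(a,b)$ entry is nonzero exactly when $t+(b-a)e_2\in E$. This holds for $b=a$ and fails for $b>a$. The submatrix is triangular of rank $2k+1$, a contradiction.

Thus $\phi=\phi(x_0)$. Let $\psi$ be a primitive of $\phi$ on the complement of its poles. The sum in (8) has partial derivatives $\phi_i$, and we conclude as in Theorem 1(b).

(b) The pixels $0$ and $1$ enter through one scalar node, so $f_1/f_0=T(x_0,x_1)$. Multiplying all shifts of this identity gives $\prod_iT(x_i,x_{i+1})=1$. Freezing every variable except $x_0,x_1$ shows that $T(x_0,x_1)=\phi(x_1)/\tilde\phi(x_0)$ for two functions of one variable.

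Then $\prod_i(\phi/\tilde\phi)(x_i)=1$, so $\phi/\tilde\phi$ is a constant $\delta=\pm1$. Hence $f_i=\lambda\,\delta^i\phi(x_i)$ with $\lambda=f_0/\phi(x_0)$. This gives (8) near every point whose coordinates avoid the zeros and poles of $\phi$. Near a constant input of this kind, (8) has the stated symmetry. The identity theorem extends the symmetry to $\mathbb R^N$.

(c) A shift by $t$ multiplies the sum in (8) by $R(-t)$, so $f$ is invariant. Let the node of layer $\ell$ at $p$ compute $\sum_{j\in[0,2^\ell-1]^\nu}R(j)\psi(x_{p+j})$. For $\ell\ge2$, this equals $\sum_{j\in\{0,1\}^\nu}R(2^{\ell-1}j)u_j$, where the $u_j$ are the outputs of its children. The root also applies $\chi$. $\square$

Splitting $R$ into signs and plane rotations identifies the coordinates of the sum in (8) with real and imaginary parts of Fourier coefficients of pixelwise functions of the input. So all the intermediate layers can locally be taken to be linear. Part (b) also shows that an invariant scalar binary tree cannot distinguish a sequence from its mirror image.

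The theorems have the following consequence for approximation.

**Corollary 1.** *Let $\nu\ge2$, and let $\sigma\in C^\infty(\mathbb R)$ be a polynomial on no interval. Put $q=(2r+1)^\nu$ in general and $q=1$ for a tree. Near almost every point, $f$ is approximated uniformly within $\epsilon$ by a $\sigma$-network with two hidden layers. The first has $O(\log^q(1/\epsilon))$ units per pixel and the second has $O(\log^K(1/\epsilon))$ units. The constants depend on $f$ and the point.*

*Proof.* We use the construction of Mhaskar (1996). By Baire's theorem, there is a point $b$ at which no derivative of $\sigma$, of any order $\ge0$, vanishes. Each monomial satisfies

$$y^p=\partial_w^p\sigma(w\cdot y+b)\big|_{w=0}\big/\sigma^{(|p|)}(b).$$

Replacing derivatives by forward differences, we approximate any polynomial of degree at most $m$ in $a$ variables arbitrarily well on compact sets with $(m+1)^a$ units.

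On small cubes, $\chi$ and the $\psi_i$ are within any fixed multiple of $\epsilon$ of their Taylor polynomials of degree $O(\log(1/\epsilon))$. Apply the construction to these polynomials and compose. The error is controlled because $\chi$ is Lipschitz there, and the sum over $i$ is absorbed into the weights of the second layer. $\square$

### 4.4 Deep and shallow networks on sequences

Does Theorem 1 hold for $\nu=1$? It fails already for a binary tree with three channels.

**Proposition 1.** *The function*

$$f(x)=\sum_{0\le i<j<N}\sin\frac{\pi(j-i)}N\,x_ix_j$$

*is invariant and is computed by a binary tree with three channels and identical quadratic blocks within each layer. Every $C^2$ representation (1) of $f$ on an open set has $s\ge\lfloor N/(2w)\rfloor-2$.*

*Proof.* The coefficient of $x_ix_j$ is half the distance between vertices $i$ and $j$ of a regular $N$-gon, so $f$ is invariant.

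Let a node covering $m$ pixels $y_0,\dots,y_{m-1}$ output $z=\sum_je^{\mathrm i\pi j/N}y_j\in\mathbb C$, together with the sum $q\in\mathbb R$ of the terms of $f$ within its range. With $\zeta=e^{\mathrm i\pi m/N}$, two such nodes combine by

$$(z,q),\ (z',q')\longmapsto\big(z+\zeta z',\ q+q'+\operatorname{Im}(\bar z\,\zeta z')\big).\tag{9}$$

For the lower bound, take $i_a=2aw$ and $j_b=(2b+1)w$ with $0\le a,b<\lfloor N/(2w)\rfloor$. These two sets are at distance at least $w$, and $f_{i_aj_b}=|\sin\theta_{ab}|$, where $\theta_{ab}=\pi(j_b-i_a)/N$. Adding the matrix $(\sin\theta_{ab})$, which has rank at most two, gives a triangular matrix with nonzero diagonal. Now apply (2). $\square$

Apart from the rotation by $\zeta$, formula (9) is multiplication in the Heisenberg group. The next theorem shows that a group underlies every example.

**Theorem 3.** *Let $\nu=1$. Near almost every point there are a Lie group $G$ of dimension at most $K$, analytic $G$-valued maps $a_1,\dots,a_N$, and an analytic function $\chi$ defined near the identity of $G$, such that*

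$$f(x)=\chi\big(a_1(x)\,a_2(x)\cdots a_N(x)\big).$$

*Each $a_i$ depends only on pixels within distance $8r$ of $i$.*

*Proof.* **Step 1: local moves that preserve $f$.** For integers $i,t$, iterating Lemma 1(b,c) gives $f_i=\sum_{b\in P_0}c_{itb}f_{b+t}$. The coefficients depend only on pixels within distance $r$ of the integer interval between $i$ and $t$. The vector field

$$\eta_{it}=\partial_i-\sum_{b\in P_0}c_{itb}\,\partial_{b+t}$$

therefore annihilates $f$.

Fix a point $x^0$ at which all shifts of $c$ and $T_{\pm1}$ are analytic, and write $x=x^0+y$. All maps and identities below are understood near $y=0$.

Let $J\supset[t,t+K]$ be an interval of fewer than $N$ pixels. Define $M_{J,t}(y)$ by following $\eta_{it}$ for time $-y_i$, for each $i\in J\setminus(P_0+t)$ in turn. This analytic map fixes $0$ and preserves $f$. It changes nothing outside $J$ and sets the coordinates in $J\setminus(P_0+t)$ to zero. The new coordinates in $P_0+t$ depend only on the old ones in $J+B_r$.

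**Step 2: the quotient by these moves.** Put $I=[-n,n]$ and suppose $[t,t+K]\subset I$. The entries of $\tau^tv$ are independent over $\mathcal F$, because $\tau^tv$ is obtained from $v$ by a matrix in $GL_s(\mathcal F)$. Hence every vector field $X=\sum_{i\in I}X_i\partial_i$ with $X_i\in\mathcal F$ and $Xf=0$ satisfies

$$X=\sum_{i\in I\setminus(P_0+t)}X_i\,\eta_{it}.\tag{10}$$

Indeed, the difference involves only the $\partial_{b+t}$ and annihilates $f$.

Applying (10) to Lie brackets shows that the fields $\eta_{it}$, $i\in I\setminus(P_0+t)$, commute. Applying it to the fields $\eta_{it'}$ shows that the distribution they span does not depend on $t$.

Consider now only vectors $y$ supported in $I$. The Frobenius theorem gives an analytic submersion $\pi:(\mathbb R^I,0)\to(\mathbb R^s,0)$ whose fibers are the leaves of this distribution. Thus

$$f(x^0+y)=\chi(\pi(y)),\qquad \pi\circ M_{J,t}=\pi\quad\text{for }J\subset I.$$

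The coordinate space $\mathbb R^{P_0+t}$ is complementary to the distribution. So the restriction of $\pi$ to it has an analytic inverse $\iota_t$.

**Step 3: the quotient is a group.** Define

$$u*u'=\pi(\iota_{-n}u+\iota_{n-K}u').$$

Let $-n+K\le p\le n-K-r-1$. Suppose $y$ is supported in $J=[-n,p]$ and $y'$ in $J'=[p+r+1,n]$. The move $M_{J,-n}$ does not read $y'$, so it takes $y+y'$ to $\iota_{-n}\pi(y)+y'$. The move $M_{J',n-K}$ does not read the first summand, and it replaces $y'$ by $\iota_{n-K}\pi(y')$. Both moves preserve $\pi$, so

$$\pi(y+y')=\pi(y)*\pi(y').\tag{11}$$

Evaluate $\pi(\iota_{-n}u+\iota_0u'+\iota_{n-K}u'')$ using (11) with the cuts $p=-n+K$ and $p=K$, in either order. This gives $(u*u')*u''=u*(u'*u'')$.

The origin is a two-sided identity, and analytic inverses exist by the implicit function theorem. So $*$ defines an analytic local group. By Lie's third theorem, we may identify it with a neighborhood of the identity in a Lie group $G$ of dimension $s$.

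**Step 4: the factors are local.** Let $y_{[a,b]}$ be $y$ with all coordinates outside $[a,b]$ set to zero. For $i\in I$ put

$$g_i(y)=\pi(y_{[-n,i-1]})^{-1}\,\pi(y_{[-n,i]}).$$

The product telescopes: $\pi=g_{-n}\cdots g_n$.

Suppose $i\ge-n+3r$. Put $p=i-2r-1$ and $J=[p-K,p+r]$. The move $M_{J,p-K}$ does not read pixel $i$. It therefore takes $y_{[-n,i-1]}$ and $y_{[-n,i]}$ to $z+y_{[i-r,i-1]}$ and $z+y_{[i-r,i]}$, with the same $z$ supported in $[-n,p]$. By (11), the factor $\pi(z)$ cancels, and

$$g_i(y)=\pi(y_{[i-r,i-1]})^{-1}\,\pi(y_{[i-r,i]}).$$

So $g_i$ depends only on $[i-r,i]$. For $i<-n+3r$, it depends only on $[-n,i]$.

Finally, let $y$ have arbitrary support. The interval $J=[-n-4r+1,-n+K]$ contains the complement of $I$ modulo $N$. Hence $M=M_{J,-n}$ takes $y$ to a vector supported in $I$, and

$$f(x^0+y)=\chi\big(g_{-n}(My)\cdots g_n(My)\big).$$

Within $I$, the map $M$ changes only coordinates in $[-n,-n+K]$, using those in $[-n-5r+1,-n+K+r]$. It affects only the factors with $i<-n+3r$, and each of these then depends on pixels within distance $8r$ of $i$. Assign the identity to the positions outside $I$, and shift by $N/2$ to number the factors from $1$ to $N$. $\square$

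Conversely, products of local factors give invariant trees. If $a:\mathbb R^w\to GL_m(\mathbb R)$ is analytic, then $\operatorname{tr}\prod_ia(x_i,\dots,x_{i+w-1})$ is invariant. A binary tree computes it with $m^2+2w$ channels. Each node passes up its first and last $w$ pixels and the product of the factors lying within its range.

## 5 The scope of the collapse

**The number of channels.** For $\nu=2$, the condition $N\ge48k$ in Theorem 2(a) is optimal up to the constant. The invariant function $\sum_ix_ix_{i+e_1}$ is computed by a tree with $N+1$ channels: each node passes up the sum of its interior terms and its two boundary columns. For $A=\{i:i_1\equiv0\bmod4\}$, the Hessian block between $A$ and $A+e_1$ is an identity matrix. By (2) with $w=1$, any representation (8) needs $s\ge N^2/4$.

**Invariance.** Weight sharing alone does not cause the collapse. Take $\nu=2$, $\kappa=3$ and $k=2$, so that $K=8$ and $r=40$. Let $m=64$ and $N\ge1024$. Let $Q$ range over the aligned squares of side $m$, and put

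$$g=\sum_Qu_Q\,u_{Q+me_1},\qquad u_Q=\sum_{i\in Q}\alpha(x_i).$$

One channel computes $g$ with identical blocks within each layer. Six layers form the $u_Q$, the seventh forms the products, and the others add. For $\alpha(u)=u$, the Hessian block between $4m\Lambda$ and $4m\Lambda+me_1$ is an identity matrix of order $(N/4m)^2$. Since $m>r$, this violates the bound in Theorem 1(c).

**Analyticity.** With $C^\infty$ nodes, the second channel can make this example invariant. For each *color* $c\in(\mathbb Z/m\mathbb Z)^2$, choose $\beta_c\in C^\infty(\mathbb R)$ equal to $1$ on some open interval, with pairwise disjoint supports. Put $\alpha(u)=u\beta_0(u)$ and

$$\Gamma(x)=\prod_i\sum_c\beta_c(x_i)\,\beta_{c+e_1}(x_{i+e_1})\,\beta_{c+e_2}(x_{i+e_2}).$$

The second channel computes $\Gamma$, and the root outputs $f=\Gamma g$.

Where $\Gamma\ne0$, there is a single $c$ such that $x_i$ lies in the support of $\beta_{i+c}$ for every $i$. Each square $Q$ then contains exactly one pixel of color $0$, always at the same relative position. Consequently

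$$f=\Gamma\sum_i\alpha(x_i)\,\alpha(x_{i+me_1}),$$

which is invariant. On an open set, $f=\sum_{i\in m\Lambda}x_ix_{i+me_1}$, and the same Hessian block is again an identity matrix. So analytic nodes cannot be replaced by smooth nodes in Theorem 1.

## 6 Discussion

The advantage of a deep tree comes from composing new nonlinear functions at every scale. For analytic networks with a fixed number of channels, exact shift invariance removes this freedom. Above a scale set by the kernel size and the number of channels, the computation reduces to repeating one associative operation, followed by a readout. On images this operation is addition. On sequences it is a Lie group law, and Proposition 1 shows that a noncommutative law can do what boundedly many local sums cannot.

The gradient identity and rank bound of Theorem 1, and the symmetry in Theorem 2(b), are global. The representations are local, and some exceptional set is unavoidable. For example, $\prod_ix_i$ is computed by a scalar tree, but it has no analytic representation (8) with $s=1$ near the origin. Setting one pixel to zero would force $\chi$ to vanish on an interval.

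An architecture can avoid the collapse by letting the channels grow, dropping subsampling, using global or non-analytic operations, or being only approximately invariant. Networks in common use do at least one of these things, and our results show that some such departure is necessary. They do not cover ReLU nodes. In particular, we do not know whether the permutation symmetry in Theorem 2(b) holds for all continuous nodes.
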